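# Data-dependent kernels in time nearly linear in input and output

Claude

*Autonomous unpublished manuscript*

**Abstract**

The data-dependent kernels of Lever, Diethe and Shawe-Taylor (2011) are built from a $k\times k$ principal submatrix of the pseudoinverse of a symmetric diagonally dominant matrix of order $n$ with $s$ non-zero entries. Their algorithm takes time $\widetilde O(ks+k^2n)$. We compute a $(1\pm\epsilon)$ spectral approximation of this submatrix in time $\widetilde O(s+k^2+k/\epsilon^2)$, which is nearly linear in the size of the input and output for all $\epsilon\ge k^{-1/2}$. The proof has two parts. We sparsify a Schur complement in time $\widetilde O(s+k/\epsilon^2)$, where earlier methods give $\widetilde O(s+n/\epsilon^2)$ or $\widetilde O(s+k/\epsilon^4)$. We then invert a Laplacian of order $k$ in time $\widetilde O(k^2+k/\epsilon^2)$, where the earlier bound without fast matrix multiplication is $\widetilde O(k^2/\epsilon)$.

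## 1 Introduction

Unlabeled data can be brought into a kernel method by adding a penalty $h^\top Qh$ to the squared norm of a reproducing kernel Hilbert space. Here $Q$ is usually a graph Laplacian on the $n$ data points (Sindhwani et al., 2005). Forming the resulting kernel takes cubic time. Lever et al. (2011) avoid this cost by evaluating functions only on a subsample $S$ of $k$ points, with a smaller regularizer $\widehat Q$ whose pseudoinverse is the submatrix $Q^+|_S$.

Their algorithm solves one linear system in $Q$ for each point of $S$, so it reads the whole graph $k$ times. Later work on vertex sparsification removes the factor $k$ when the accuracy $\epsilon$ is constant. At higher accuracy the known bounds are again polynomially larger than the input and output.

We show that $\widehat Q$ can be approximated spectrally in time $\widetilde O(s+k/\epsilon^2)$, and the kernel matrix $Q^+|_S$ in additional time $\widetilde O(k^2)$ (Theorem 4.4). For example, take a sparse graph, $k=\sqrt n$ and $\epsilon=k^{-1/2}$. The original bound is $\widetilde O(n^2)$, the later methods reviewed in Section 2 give $\widetilde O(n^{3/2})$, and ours is $\widetilde O(n)$.

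The regularizer is obtained by edge sampling. If a random spanning tree is added to the sample, the interior of the graph can be sampled at a rate independent of $\epsilon$ while the graph seen from $S$ stays accurate to $\epsilon$. We alternate this step with copying and elimination until no interior remains. To invert the result we use Newton's iteration with sampled matrix products. The localization of electrical flows keeps the sampling variance small.

### 1.1 Preliminaries

A symmetric matrix $Q$ is *diagonally dominant* (SDD) if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. We assume $s\ge n$ and $0<\epsilon\le1/2$. We write $X\approx_\epsilon Y$ if $(1-\epsilon)Y\preceq X\preceq(1+\epsilon)Y$.

The spectral norm is $\|X\|$, the entrywise absolute value is $|X|$, and $\nu(X):=\|\,|X|\,\|$. The norm $\nu$ is submultiplicative, and for $d\times d$ matrices
$$\|X\|\le\nu(X)\le\|X\|_F\le\sqrt d\,\|X\|.\tag{1}$$

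Graphs have positive weights and may have parallel edges. An edge $e=\{i,j\}$ has the vector $b_e=\sqrt{w_e}(\mathbf e_i-\mathbf e_j)$. The incidence matrix $B$ has rows $b_e^\top$, and the Laplacian is $L=B^\top B$.

Running times count operations on real numbers, and $\widetilde O$ hides powers of $\log(n/\epsilon)$. "With high probability" (w.h.p.) means with probability at least $1-(\epsilon/n)^a$ for any prescribed constant $a$. The exponent of matrix multiplication is $\omega$.

## 2 Review of subsampled kernels and their computation

Let $K$ be a base kernel and $\eta>0$. For $h\in\mathcal H_K$, let $\widehat h$ be its vector of values on $S$. The construction of Lever et al. gives $\mathcal H_K$ the squared norm
$$\|h\|_K^2+\eta\,\widehat h^\top\widehat Q\widehat h,\qquad \widehat Q:=(Q^+|_S)^+.\tag{2}$$
Its reproducing kernel is
$$\breve K(x,x')=K(x,x')-\eta\,\widehat k_x^\top(I+\eta\widehat Q\widehat K)^{-1}\widehat Q\,\widehat k_{x'},\tag{3}$$
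where $\widehat K$ is the Gram matrix on $S$ and $\widehat k_x$ lists the values of $K(x,\cdot)$ on $S$. Their main complexity result is the following.

**Theorem 2.1** (Lever et al., 2011, Theorem 4.2). *For SDD $Q$, a matrix $A$ with $|A_{ij}-Q^+_{ij}|\le\epsilon(Q^+_{ii}Q^+_{jj})^{1/2}$ for all $i,j\in S$ can be computed in expected time $\widetilde O(ks+k^2n)$.*

The bound is printed there without the square root. Since $\|Q^+\mathbf e_i\|_Q=(Q^+_{ii})^{1/2}$, the form above is the one their proof gives.

For nonsingular $Q$, the matrix $\widehat Q$ is the Schur complement onto $S$. Nearly-linear-time approximations of Schur complements originate in Kyng et al. (2016) and Kyng and Sachdeva (2016). Durfee et al. (2017) obtain time $\widetilde O(s+n/\epsilon^2)$.

The closest work to ours is that of Li and Schild (2018). With the tree sampler of Anari et al. (2021), their algorithm reduces a graph to $\widetilde O(k/\epsilon^2)$ edges in time $\widetilde O(s)$. The reduced graph can still have $\widetilde O(k/\epsilon^2)$ vertices outside $S$, and these must be removed to obtain a matrix on $S$. The best bounds we know from these results are as follows, with logarithms omitted.

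| Method | Regularizer $\widehat Q$ | Kernel matrix $\widehat Q^+$ |
|---|---|---|
| $k$ linear solves | $ks$ | $ks$ |
| Durfee et al. | $s+n/\epsilon^2$ | $s+n/\epsilon^2+\min\{k^2/\epsilon,k^\omega\}$ |
| Li–Schild, then Durfee et al. | $s+k/\epsilon^4$ | $s+k/\epsilon^4+\min\{k^2/\epsilon,k^\omega\}$ |
| Li–Schild, then $k$ solves | $s+k^2/\epsilon^2$ | $s+k^2/\epsilon^2$ |
| **Theorem 4.4** | $s+k/\epsilon^2$ | $s+k^2+k/\epsilon^2$ |

The inversion cost $k^2/\epsilon$ comes from the method of Jambulapati and Sidford (2018) for all-pairs effective resistances. For effective resistances in expanders, $k^2+k/\epsilon^2$ follows from Li and Sachdeva (2023); see also Dwaraknath et al. (2023).

We use three published tools.

**Lemma 2.2** (Kyng and Sachdeva, 2016, followed by Richardson iteration). *Let $L$ be the Laplacian of a connected graph with $m$ edges, or a proper principal submatrix of one. W.h.p. one can construct a symmetric linear operator $\mathcal Z\approx_\zeta L^+$. Its construction and each application take time $\widetilde O(m\log(1/\zeta))$.*

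**Lemma 2.3** (Anari et al., 2021, Theorem 2). *In a connected graph with $m$ edges, the spanning tree distribution $\Pr[T]\propto\prod_{e\in T}w_e$ can be sampled to total variation error $\zeta$ in time $O(m\log m\log(m/\zeta))$.*

**Lemma 2.4** (Matrix Freedman inequality; Tropp, 2011). *Let $Y_t$ be a $d_1\times d_2$ matrix martingale with $Y_0=0$ and increments $\Delta_t$. Suppose that, almost surely, $\|\Delta_t\|\le b$ and both $\sum_t\mathbb E_{t-1}\Delta_t\Delta_t^\top$ and $\sum_t\mathbb E_{t-1}\Delta_t^\top\Delta_t$ have norm at most $v$. Then*
$$\Pr[\exists t:\|Y_t\|\ge u]\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

## 3 A method for constructing the regularizer

We first treat a connected graph $G$ with $m$ edges and $k\ge2$. Call the vertices of $S$ *terminals*, and call the set $F$ of other vertices the *interior*. The Schur complement is
$$C=C(G):=L_{SS}-L_{SF}L_{FF}^{-1}L_{FS}.$$
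It satisfies $f^\top Cf=\min\{h^\top Lh:h|_S=f\}$. The minimizer is the harmonic extension $Hf$, so $(LH)_F=0$ and $H^\top LH=C$.

Identify $\mathbf 1^\perp\subset\mathbb R^S$ with $\mathbb R^{k-1}$, and define
$$y_e=L_{FF}^{-1/2}(b_e)_F,\qquad z_e=(C^+)^{1/2}H^\top b_e,\qquad \tau_e=\|y_e\|^2,\qquad\sigma_e=\|z_e\|^2.$$
Then
$$\sum_ey_ey_e^\top=I,\qquad\sum_ez_ez_e^\top=I,\qquad\sum_ey_ez_e^\top=0.\tag{4}$$
In particular $\sum_e\tau_e=|F|$ and $\sum_e\sigma_e=k-1$. Our aim is to pay a factor $\epsilon^{-2}$ on the second sum only.

Given probabilities $p_e>0$, define the *tree-corrected sample* $G'$ as follows.

- Draw a spanning tree $T$ of the graph $G/S$ in which all terminals are identified, with probability proportional to its weight.
- Keep all edges of $T$, and keep every other edge $e$ independently with probability $p_e$.
- Give every kept edge, including those of $T$, the weight $w_e/p_e$.

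Dereziński et al. (2022) showed that adding a volume sample to an independent sample removes the bias of least squares, and a random spanning tree is a volume sample. Our analysis reveals edges in random order and tracks a matrix martingale, following Li and Schild (2018), who also use the scores $\sigma_e$. The additional point is that the martingale can be controlled through a whole pass over the edges, by tracking the harmonic extension along with the Schur complement.

**Theorem 3.1.** *Let $0<\gamma\le1$, $\rho\ge4$, and $p_e\ge\min\{1,\rho(\tau_e+\gamma^{-2}\sigma_e)\}$ for all $e$. Then $C(G')\approx_\gamma C(G)$ with probability at least*
$$1-4m^2\exp\Big(-\frac{\rho}{38(1+\ln m)}\Big).$$

*Proof.* Let $\xi_e$ indicate that $e$ is kept, and let $q$ be the law of independent Bernoulli variables with means $p_e$. By the matrix-tree theorem,
$$\Pr[\xi]=q(\xi)\,\frac{\sum_{T\subseteq\xi}\prod_{e\in T}(w_e/p_e)}{\det L_{FF}}=q(\xi)\det\Big(\sum_e\frac{\xi_e}{p_e}y_ey_e^\top\Big).\tag{5}$$

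Reveal the $\xi_e$ one at a time, in an independent uniformly random order. After $t$ steps, put $c_e=\xi_e/p_e$ for revealed edges and $c_e=1$ for the others. The determinant in (5) is affine in each multiplier. Hence, given the order, the revealed values have probability equal to their $q$-probability times $\det(\sum_ec_ey_ey_e^\top)$. In particular this determinant is almost surely positive. Define
$$N_t=\Big(\sum_ec_ey_ey_e^\top\Big)^{-1},\qquad M_t=N_t\sum_ec_ey_ez_e^\top,$$
$$C_t=\sum_ec_e(z_e-M_t^\top y_e)(z_e-M_t^\top y_e)^\top.$$
By least squares, $\psi^\top C_t\psi=\min_\phi\sum_ec_e(y_e^\top\phi+z_e^\top\psi)^2$. Thus $C_m=(C^+)^{1/2}C(G')(C^+)^{1/2}$. By (4), $N_0=I$, $M_0=0$ and $C_0=I$.

*The three processes are martingales.* Condition on the first $t-1$ steps, and put
$$v_e=N_{t-1}y_e,\qquad u_e=z_e-M_{t-1}^\top y_e,\qquad\lambda_e=y_e^\top v_e.$$
Suppose $e$ is revealed next. Let $x=\xi_e/p_e-1$ and $\theta=x/(1+x\lambda_e)$. The Sherman–Morrison formula gives
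$$N_t-N_{t-1}=-\theta v_ev_e^\top,\qquad M_t-M_{t-1}=\theta v_eu_e^\top,\qquad C_t-C_{t-1}=\theta u_eu_e^\top.\tag{6}$$
The determinant is multiplied by $1+x\lambda_e$, so the conditional law of $x$ has density $1+x\lambda_e$ with respect to $q$. If $p_e=1$, then $\theta=0$. Otherwise, provided $\lambda_e\le1/2$,
$$\mathbb E\theta=\mathbb E_qx=0,\qquad\mathbb E\theta^2=\mathbb E_q\frac{x^2}{1+x\lambda_e}\le\frac2{p_e},\qquad|\theta|\le\frac2{p_e}.\tag{7}$$
The following stopping rule ensures this proviso.

*Stopping.* For each edge $f$ with $p_f<1$, put $\bar y_f=\sqrt{\rho/p_f}\,y_f$, so that $\|\bar y_f\|\le1$. Consider the processes
$$N_t-I,\qquad\gamma^{-1}(C_t-I),\qquad\gamma^{-1}M_t^\top\bar y_f\quad(p_f<1).\tag{8}$$
Stop all of them as soon as one has norm at least $1$.

If we have not stopped by time $t-1$, then $N_{t-1}\preceq2I$ and $C_{t-1}\preceq2I$. An edge with $p_e<1$ has $\|y_e\|\le\sqrt{p_e/\rho}$, and both $\|z_e\|$ and $\|M_{t-1}^\top y_e\|$ are at most $\gamma\sqrt{p_e/\rho}$. Therefore
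$$\lambda_e\le\tfrac12,\qquad\|v_e\|^2\le4p_e/\rho,\qquad\|u_e\|^2\le4\gamma^2p_e/\rho.$$
By (6) and (7), the stopped processes are martingales with increments of norm at most $8/\rho$.

*Variance.* Given that $e$ is next, the expected squared increments of the three kinds of process in (8) are at most, respectively,
$$\frac8\rho v_ev_e^\top,\qquad\frac8\rho u_eu_e^\top,\qquad\frac8\rho(v_e^\top\bar y_f)^2.$$
The last expression bounds the expected squared length of a vector increment, and so controls both variances in Lemma 2.4. Unrevealed edges have $c_e=1$, and all $c_e$ are non-negative. Hence
$$\sum_{e\text{ unrevealed}}v_ev_e^\top\preceq N_{t-1}\preceq2I,\qquad\sum_{e\text{ unrevealed}}u_eu_e^\top\preceq C_{t-1}\preceq2I.$$
The next edge is uniform among $m-t+1$ edges. So step $t$ has variance at most $16/(\rho(m-t+1))$, and the total is at most $16(1+\ln m)/\rho$.

Apply Lemma 2.4 with $u=1$ to each process. The dimension factors sum to at most $2|F|+2(k-1)+mk\le4m^2$. With the stated probability we never stop, and then $\|C_m-I\|<\gamma$. ∎

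### 3.1 Removing the interior

After sampling, an interior vertex can still have high degree if its edges have large scores $\sigma_e$. Eliminating it would then be expensive. We lower these scores by replacing parts of the interior with several lighter copies.

The scores need only be known roughly. The following standard estimate is proved in the appendix.

**Lemma 3.2.** *In time $\widetilde O(m)$ one can compute, w.h.p., numbers satisfying $\tau_e\le\tilde\tau_e\le8\tau_e+1/m$ and $\sigma_e\le\tilde\sigma_e\le8\sigma_e+1/m$, with $\tilde\sigma_e>0$. We may take $\tilde\tau_e=0$ for edges between terminals.*

We maintain a partition of the interior into *blocks*, with no edges between different blocks. Initially the whole interior is one block. Let $E(X)$ be the set of edges with an endpoint in the block $X$. One *round* has four steps.

1. Estimate the scores of the current graph.
2. For each block $X$, put
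$$r_X=\Big\lceil\frac{8\rho}{\gamma^2|E(X)|}\sum_{e\in E(X)}\tilde\sigma_e\Big\rceil.$$
Replace $X$ and $E(X)$ by $r_X$ copies, attached to the same terminals, with weights divided by $r_X$. Each copy becomes a block. A copy of $e$ receives the estimates $\tilde\tau_e$ and $\tilde\sigma_e/r_X$.
3. Take a tree-corrected sample with $p_e=\min\{1,\rho(\tilde\tau_e+\gamma^{-2}\tilde\sigma_e)\}$, using these updated estimates.
4. In each block that now satisfies $|E(X)|\le40\rho|X|$, choose a maximal independent set among its vertices with at most $160\rho$ incident edges. Remove these vertices by exact Gaussian elimination. Discard empty blocks.

**Theorem 3.3.** *Let $G$ be a connected graph with $n$ vertices, $m\le n^2$ edges and $k$ terminals. In time $\widetilde O(m+k/\epsilon^2)$ one can compute, w.h.p., a graph on the vertex set $S$ with $\widetilde O(k/\epsilon^2)$ edges whose Laplacian $\widetilde C$ satisfies $\widetilde C\approx_\epsilon C(G)$.*

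*Proof.* The case $k=1$ is trivial. Otherwise let $\ell=\lceil\ln(n/\epsilon)\rceil$, let $c$ be a large integer constant, and run $R$ rounds with
$$\rho=c\ell^2,\qquad R=c\rho\ell^2,\qquad\gamma=\epsilon/(2R).$$
We first argue assuming that every random step succeeds.

*Accuracy.* In Step 2, the harmonic extension on each copy of $X$ equals the old extension on $X$, and the total energy is unchanged. So $C$ is unchanged, and a copy of $e$ has true scores $\tau_e$ and $\sigma_e/r_X$. Theorem 3.1 therefore applies in Step 3. Step 4 preserves $C$. Its new edges lie within sets $X\cup S$, so it also preserves the block structure. The accumulated factor lies between $(1-\gamma)^R\ge1-\epsilon$ and $(1+\gamma)^R\le1+\epsilon$. The graph stays connected, since every interior vertex has a tree path to $S$ and the Schur complement keeps rank $k-1$.

*Size.* Since $L_{FF}$ is block diagonal, $\sum_{e\in E(X)}\tau_e=|X|$. Thus
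$$\sum_{e\in E(X)}\tilde\tau_e\le9|X|,\qquad\sum_e\tilde\sigma_e\le8k,$$
both before and after copying. Step 2 adds $\sum_X(r_X-1)|E(X)|\le64\rho k/\gamma^2$ edges. It adds at most as many vertices, because $|X|\le|E(X)|$. The interior therefore never has more than
$$\bar n:=n+64R\rho k/\gamma^2$$
vertices.

In Step 3 the tree has $|F|$ edges, and $\sum_ep_e\le9\rho|F|+8\rho k/\gamma^2$. By a Chernoff bound, at most
$$19\rho|F|+16\rho k/\gamma^2\tag{9}$$
edges survive. Step 4 adds $O(\rho^2)$ edges per eliminated vertex. Hence every graph that occurs has at most $\bar m=m+O(\rho^2\bar n)=\widetilde O(m+k/\epsilon^2)$ edges. By Lemmas 2.3 and 3.2, a round takes time $\widetilde O(\bar m)$.

*Progress.* Consider a copy of a block that began the round with $v$ vertices and $g$ incident edges. By the choice of $r_X$, its sampling probabilities sum to at most $9\rho v+g/8$. It contains exactly $v$ tree edges. By a Chernoff bound, its number $g'$ of surviving edges satisfies
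$$g'\le19\rho v+g/4.$$
There are two cases.

- If $g'>40\rho v$, then $g'<g/2$, and Step 4 leaves the block alone.
- If $g'\le40\rho v$, at least half of its vertices have at most $160\rho$ incident edges. Step 4 removes at least $v/(2(160\rho+1))\ge v/(322\rho)$ vertices.

Follow any chain of successive copies of the initial block. The second case occurs at most $1+322\rho\ln n$ times. The first occurs at most $\log_2\bar m$ times in a row. So all blocks vanish within $(1+\log_2\bar m)(1+322\rho\ln n)$ rounds. Since $\ln\bar m=O(\ell+\ln c)$, this is less than $R$ for large $c$. The last round has $F=\emptyset$, and by (9) it leaves $\widetilde O(k/\epsilon^2)$ edges.

*Failure probability.* Each Chernoff bound above says that a sum of independent indicators with mean at most $\mu$ is at most $2\mu$, for some $\mu\ge8\rho$. It fails with probability at most $e^{-\mu/3}$. Each use of Theorem 3.1 fails with probability at most $4\bar m^2\exp(-\rho/(38(1+\ln\bar m)))$. Run Lemmas 2.3 and 3.2 with inverse-polynomial failure probability. For large $c$, a union bound over the $O(R\bar n)$ events completes the proof. ∎

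## 4 Complexity of the kernel matrix

It remains to invert $\widetilde C$, which may be dense. We need two lemmas, both proved in the appendix.

The first is a form of the localization theorem of Schild et al. (2018), whose $O(\log^2k)$ bound was sharpened to $O(\log k)$ by Gurel-Gurevich et al. (2026). We need to allow the edges and the Laplacian to come from different graphs.

**Lemma 4.1.** *Let $L$ be the Laplacian of a connected graph on $k\ge2$ vertices. Let $B$ be the incidence matrix of any connected graph on the same vertices with $B^\top B\preceq\beta L$. Then $\nu(BL^+B^\top)\le2\beta\ln k$.*

The second multiplies matrices by sampling paths of length two, an idea due to Cohen and Lewis (1999).

**Lemma 4.2.** *Let $X,Y$ be $d\times d$ matrices with $\nu(X),\nu(Y)\le1$, and let $0<\delta\le1$. In time $\widetilde O(d^2+d/\delta^2)$ one can compute, w.h.p., a matrix $P$ with $\|P-XY\|\le\delta$.*

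To use Lemma 4.2 repeatedly, we must keep every iterate bounded in the norm $\nu$. We follow a path of Laplacians, along which Lemma 4.1 bounds the exact inverses. Quadratic time pays for a spectral error below $d^{-1/2}$, and by (1) such an error is also small in the norm $\nu$. Newton's iteration with homotopy and compression is familiar for structured matrices (Pan, 2001); localization supplies the structure here.

**Theorem 4.3.** *Given the $k\times k$ Laplacian $C$ of a connected graph, one can compute, w.h.p., all entries of a matrix $A\approx_\epsilon C^+$ in time $\widetilde O(k^2+k/\epsilon^2)$.*

*Proof.* Assume $k\ge2$. Compute a Laplacian $L_0=B_0^\top B_0\approx_{1/2}C$ with $d=\widetilde O(k)$ edges, by Spielman and Srivastava (2011) or by Theorem 3.3 with $F=\emptyset$. For $0\le t\le1$ define
$$L_t=(1-t)L_0+tC,\qquad\Gamma=B_0L_0^+(C-L_0)L_0^+B_0^\top,\qquad\Gamma_t=I+t\Gamma.$$
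The map $V=B_0(L_0^+)^{1/2}$ is an isometry from $\mathbf 1^\perp$ into $\mathbb R^d$. With $\bar L_t=(L_0^+)^{1/2}L_t(L_0^+)^{1/2}$ we have $\Gamma_t=I-VV^\top+V\bar L_tV^\top$. Hence
$$\Gamma_t^{-1}=I-B_0L_0^+B_0^\top+B_0L_t^+B_0^\top.\tag{10}$$

*Bounds along the path.* Since $L_0\preceq\frac32L_t$, Lemma 4.1 and (10) give $\nu(\Gamma_t^{-1})\le1+5\ln k$. Write $C=B_1^\top B_1$, and apply Lemma 4.1 to the union of the two graphs, whose Laplacian is $L_0+C\preceq3L_0$. Passing to a submatrix gives $\nu(B_0L_0^+B_1^\top)\le6\ln k$. Also
$$\Gamma=(B_0L_0^+B_1^\top)(B_0L_0^+B_1^\top)^\top-B_0L_0^+B_0^\top.$$
So for $\Lambda:=1+5\ln k+36\ln^2k$ and all $t\in[0,1]$,
$$\nu(\Gamma),\ \nu(\Gamma_t),\ \nu(\Gamma_t^{-1})\le\Lambda.$$

*One Newton step.* Put $\delta=\min\{\epsilon/8,\ 1/(16\Lambda\sqrt d)\}$. Replacing $L_0^+$ by the operator of Lemma 2.2 changes $\Gamma$ by $O(\zeta)$ in norm. Using $k+d$ applications of that operator, we thus obtain an explicit $\widetilde\Gamma$ with $\|\widetilde\Gamma-\Gamma\|\le\delta/(12\Lambda^2)$, in time $\widetilde O(k^2)$.

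Let $Z$ be given with $\nu(Z)\le2\Lambda$. Use Lemma 4.2, after scaling, to compute $P$ within $\delta/(6\Lambda)$ of $(I+t\widetilde\Gamma)Z$. By (1), $\nu(I+t\widetilde\Gamma)\le\Lambda+1$ and $\nu(P)=O(\Lambda^2)$. Use the lemma again to compute $ZP$ within $\delta/3$. The result is within $\delta$ of $Z\Gamma_tZ$. So in time $\widetilde O(d^2+d/\delta^2)=\widetilde O(k^2+k/\epsilon^2)$ we obtain
$$Z'=2Z-Z\Gamma_tZ+\Xi,\qquad\|\Xi\|\le\delta,\qquad\nu(\Xi)\le\frac1{16\Lambda}.$$
The errors $E=\Gamma_t^{-1}-Z$ and $E'=\Gamma_t^{-1}-Z'$ satisfy $E'=E\Gamma_tE-\Xi$. Consequently
$$\nu(E)\le\frac1{4\Lambda}\quad\Longrightarrow\quad\nu(E')\le\frac1{8\Lambda}\ \text{ and }\ \|E'\|\le\frac14\|E\|+\delta.\tag{11}$$
The hypothesis of (11) also ensures $\nu(Z)\le2\Lambda$.

*Following the path.* Start at $t=0$ with $Z=I$. Increase $t$ in steps of $h=1/\lceil8\Lambda^4\rceil$, taking one Newton step after each increase. We have
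$$\nu(\Gamma_{t+h}^{-1}-\Gamma_t^{-1})=h\,\nu(\Gamma_{t+h}^{-1}\Gamma\,\Gamma_t^{-1})\le\frac1{8\Lambda}.$$
By induction, the hypothesis of (11) holds before every Newton step. At $t=1$, take $O(\log(1/\delta))$ further steps and symmetrize $Z$. Then $\|Z-\Gamma_1^{-1}\|\le2\delta\le\epsilon/4$. There are $\widetilde O(1)$ steps, each using fresh randomness, so all succeed w.h.p.

*Output.* On $\mathbf 1^\perp$ we have $V^\top\Gamma_1^{-1}V=\bar L_1^{-1}\succeq\frac12I$. Thus $V^\top ZV\approx_{\epsilon/2}\bar L_1^{-1}$, which says that
$$L_0^+B_0^\top ZB_0L_0^+\approx_{\epsilon/2}C^+.$$
Evaluate the left side with the operator of Lemma 2.2 in place of $L_0^+$. This takes time $\widetilde O(k^2)$ and adds relative error $O(\zeta)$, which we make smaller than $\epsilon/2$. ∎

In particular, all effective resistances of an arbitrary $n$-vertex graph can be found to relative error $\epsilon$ in time $\widetilde O(n^2+n/\epsilon^2)$.

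Theorems 3.3 and 4.3 give our main result. The reduction from SDD matrices to graphs is carried out in the appendix.

**Theorem 4.4.** *Let $Q$ be an $n\times n$ SDD matrix with $s$ non-zero entries, and let $S$ be any set of $k$ indices. The following hold w.h.p.*

*(a) A matrix $\widetilde Q\approx_\epsilon\widehat Q$ can be computed in time $\widetilde O(s+k/\epsilon^2)$. It is given as an SDD matrix with $\widetilde O(k/\epsilon^2)$ non-zero entries, plus at most one rank-one term for each singular irreducible block of $Q$.*

*(b) All entries of a matrix $A\approx_\epsilon Q^+|_S$ can be computed in time*
$$\widetilde O\big(s+k^2+k\min\{\epsilon^{-2},s\}\big).$$

*If $Q$ is singular, add $\widetilde O(s\log W)$ to both times, where $W$ is the ratio of the largest to the smallest absolute value of a non-zero entry.*

The guarantee in (b) implies the entrywise bound of Theorem 2.1, as well as $\|A-\widehat Q^+\|\le\epsilon\|\widehat Q^+\|$.

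### 4.1 The kernel on the input space

Theorem 4.3 of Lever et al. approximates $\breve K$ additively, up to higher order terms, under an eigenvalue condition. A spectral approximation of $\widehat Q$ gives a relative bound with no such condition.

**Corollary 4.5.** *Let $\breve K'$ be the kernel (3) with $\widetilde Q$ from Theorem 4.4(a) in place of $\widehat Q$. Simultaneously for all base kernels, all $\eta>0$ and all $x,x'$,*
$$|\breve K'(x,x')-\breve K(x,x')|\le2\epsilon\sqrt{\breve K(x,x)\breve K(x',x')}.$$

*Proof.* The two squared norms (2) agree within a factor $1\pm\epsilon$. For any points $x_i$ and coefficients $c_i$,
$$\sum_{i,j}c_ic_j\breve K(x_i,x_j)=\sup_{h\ne0}\frac{(\sum_ic_ih(x_i))^2}{\|h\|^2_{\breve K}},$$
and likewise for $\breve K'$. Hence $(1+\epsilon)^{-1}\breve K\preceq\breve K'\preceq(1-\epsilon)^{-1}\breve K$ on every finite set. Apply this to $\{x,x'\}$. ∎

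Forming (3) still requires one dense $k\times k$ inversion involving the base kernel. Its cost does not depend on $n$ or $\epsilon$.

## 5 Limits to further improvement

When $\epsilon\ge\min\{k^{-1/2},\sqrt{k/s}\}$, the time in Theorem 4.4(b) is $\widetilde O(s+k^2)$, the size of the input plus the output. We record two further limits. Both rest on standard examples; the first is also noted by Li and Schild (2018).

**Theorem 3.3 is optimal up to logarithms for $\epsilon\ge k^{-1/2}$.** Let $G$ be a unit-weight star whose $k\ge2$ leaves are the terminals, so that $C=I-\mathbf 1\mathbf 1^\top/k$. If $\widetilde C\approx_\epsilon C$, then $\widetilde C\mathbf 1=0$ and $\widetilde C_{ii}\ge1/4$. The off-diagonal part of each row therefore has $\ell_1$ norm at least $1/4$. Its $\ell_2$ norm is at most $\epsilon+k^{-1/2}\le2\epsilon$. By Cauchy–Schwarz, $\widetilde C$ has at least $k/(64\epsilon^2)$ non-zero entries.

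**Time $\widetilde O(s+k^2)$ for every $\epsilon$ would give nearly quadratic multiplication of 0/1 matrices.** Given $X,Y\in\{0,1\}^{r\times r}$, let $U$ be the symmetric $3r\times3r$ matrix with blocks $U_{12}=X$, $U_{23}=Y$, their transposes, and zeros elsewhere. Put $\alpha=1/(100r^3)$ and $Q=I-\alpha U$, which is SDD. Since $\|U\|\le2r$, the Neumann series shows that the $(1,3)$ block of $Q^{-1}$ is within $0.16\alpha^2$ of $\alpha^2XY$. Taking $k=3r$ and $\epsilon=\alpha^2/10$ adds error at most $0.2\alpha^2$. Rounding then recovers $XY$.

## 6 Conclusions

The kernel matrix of Lever et al. can be computed in time nearly linear in the input and output, with a relative spectral guarantee, down to accuracy $k^{-1/2}$.

The results are asymptotic. We have not optimized the logarithmic factors, which are large, or implemented the algorithms. For $\epsilon<s^{-1/2}$ our bound is no better than $k$ linear solves. We also leave open whether similar bounds hold for the iterated regularizers $L^p$ treated by Lever et al.

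## References

N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *STOC*, 2021. arXiv:2004.07220.

E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30, 1999.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23, 2022. arXiv:1907.03411.

D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. In *STOC*, 2017. arXiv:1611.07451.

R. Dwaraknath, I. Karmarkar, and A. Sidford. Towards optimal effective resistance estimation. In *NeurIPS*, 2023. arXiv:2306.14820.

K. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

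O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

A. Jambulapati and A. Sidford. Efficient $\widetilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In *SODA*, 2018. arXiv:1711.00571.

R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *FOCS*, 2016.

G. Lever, T. Diethe, and J. Shawe-Taylor. Data-dependent kernels in nearly-linear time. arXiv preprint, 2011.

H. Li and A. Schild. Spectral subspace sparsification. In *FOCS*, 2018. arXiv:1810.03224.

L. Li and S. Sachdeva. A new approach to estimating effective resistances and counting spanning trees in expander graphs. In *SODA*, 2023.

V. Y. Pan. *Structured Matrices and Polynomials: Unified Superfast Algorithms*. Birkhäuser, 2001.

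A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018. arXiv:1708.01632.

V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. In *ICML*, 2005.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

## A Proofs

### A.1 Proof of Lemma 3.2

We use the sketching method of Spielman and Srivastava (2011); compare Li and Schild (2018, Lemma 1.4).

Let $B_F$ consist of the columns of $B$ indexed by $F$. Put $\Pi=BL^+B^\top$ and $\Pi_F=B_FL_{FF}^{-1}B_F^\top$. The image of $B$ is the orthogonal sum of the images of $B_F$ and $BH$. Thus $\Pi_F$ and $\Pi-\Pi_F=BHC^+H^\top B^\top$ are orthogonal projections. Their squared column norms are $\tau_e$ and $\sigma_e$ respectively.

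Lemma 2.2 gives operators within $2\zeta$ of these two projections in norm. Take $\zeta^2=1/(40m)$. For either projection, let $a_e$ be its true squared column norm and $a'_e$ that of the approximation. Then $a_e\le2a'_e+8\zeta^2$ and $a'_e\le2a_e+8\zeta^2$.

A Johnson–Lindenstrauss sketch with $\widetilde O(1)$ rows gives, w.h.p., numbers $g_e\in[a'_e,2a'_e]$ for all $e$ in time $\widetilde O(m)$. The estimate $2g_e+8\zeta^2$ is positive and lies in $[a_e,8a_e+1/m]$. Edges between terminals have $\tau_e=0$. ∎

### A.2 Proof of Lemma 4.1

The heat-kernel and entropy argument below is, to our recollection, that of Gurel-Gurevich et al. (2026). We claim no novelty for it, and include it to show that it needs only the hypothesis $B^\top B\preceq\beta L$.

The matrix $|BL^+B^\top|$ is symmetric and non-negative. It therefore suffices to prove $x^\top|BL^+B^\top|x\le\beta\ln k$ for entrywise positive $x$ with $\|x\|^2=1/2$.

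Put $\mu_v=\sum_{e\ni v}x_e^2$, summing over the edges of $B$. This is a positive probability vector. Let $D=\operatorname{diag}(\mu)$ and $P_t=e^{-tD^{-1}L}D^{-1}$. The matrix $P_t$ is symmetric and has positive entries for $t>0$. It satisfies
$$P_t\mu=\mathbf 1,\qquad P_tDP_t=P_{2t},$$
and it converges exponentially to $\mathbf 1\mathbf 1^\top$.

For $b\perp\mathbf 1$ we have $L\int_0^\infty P_tb\,dt=D(P_0-P_\infty)b=b$. Writing $h_{t,v}=P_t\mathbf e_v$, we obtain
$$b_e^\top L^+b_f=2\int_0^\infty\sum_v\mu_v(b_e^\top h_{t,v})(b_f^\top h_{t,v})\,dt.$$
Hence
$$x^\top|BL^+B^\top|x\le2\sum_v\mu_v\int_0^\infty\Big(\sum_ex_e|b_e^\top h_{t,v}|\Big)^2dt.\tag{12}$$

Fix $v$ and write $h=h_{t,v}$. For $e=\{i,j\}$ we have $b_e^\top h=(\sqrt{h_i}+\sqrt{h_j})\,b_e^\top\sqrt h$. Moreover
$$\sum_{e=\{i,j\}}x_e^2(\sqrt{h_i}+\sqrt{h_j})^2\le2\sum_i\mu_ih_i=2.$$
Apply Cauchy–Schwarz, then the hypothesis, then the inequality $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ on each edge of $L$:
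$$\Big(\sum_ex_e|b_e^\top h|\Big)^2\le2\|B\sqrt h\|^2\le2\beta\,\sqrt h^{\top}L\sqrt h\le\frac\beta2\,h^\top L\ln h.$$

The entropy $\sum_i\mu_ih_i\ln h_i$ has time derivative $-h^\top L\ln h$. It equals $\ln(1/\mu_v)$ at $t=0$ and tends to $0$. So the right side of (12) is at most $\beta\sum_v\mu_v\ln(1/\mu_v)\le\beta\ln k$. ∎

### A.3 Proof of Lemma 4.2

Let $r$ and $c$ be the vectors of row and column sums of $|X||Y|$. Since $\|\,|X||Y|\,\|\le1$, each of $\|r\|^2$, $\|c\|^2$ and $\mathbf 1^\top r$ is at most $d$. Give the triple $(i,j,l)$ the weight $|X_{ij}||Y_{jl}|(1+r_i+c_l)$. The total weight is
$$\Omega=\mathbf 1^\top r+\|r\|^2+\|c\|^2\le3d.$$
If $\Omega=0$, return $0$. Otherwise draw a triple with probability proportional to its weight, and form
$$U=\frac{\Omega\operatorname{sgn}(X_{ij}Y_{jl})}{1+r_i+c_l}\,\mathbf e_i\mathbf e_l^\top.$$
Then $\mathbb EU=XY$ and $\|U\|\le3d$. The matrix $\mathbb EUU^\top$ is diagonal, with $i$th entry
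$$\Omega\sum_{j,l}\frac{|X_{ij}||Y_{jl}|}{1+r_i+c_l}\le\Omega.$$
Similarly $\mathbb EU^\top U\preceq\Omega I$. By Lemma 2.4, the average of $\widetilde O(d/\delta^2)$ independent copies of $U$ is within $\delta$ of $XY$ w.h.p.

The sampling distribution is a mixture of three distributions, one for each term of $1+r_i+c_l$. In each of them, $i$ and $l$ are independent given $j$. The vectors $r$ and $c$ and all the marginal and conditional tables can be computed in time $O(d^2)$. Each sample then takes time $O(\log d)$. ∎

### A.4 Proof of Theorem 4.4

Pseudoinversion respects the decomposition of $Q$ into irreducible diagonal blocks. We may therefore assume that $Q$ is irreducible and non-zero, and that $S$ is non-empty. Put $x_i=Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge0$, so that
$$h^\top Qh=\sum_{i<j}|Q_{ij}|\big(h_i+\operatorname{sgn}(Q_{ij})h_j\big)^2+\sum_ix_ih_i^2.$$
This identity shows that $Q$ is singular exactly when $Q=DLD$ for a connected Laplacian $L$ and a diagonal sign matrix $D$. A graph search decides this and finds $D$.

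We use the following block elimination identity. For a connected Laplacian and $g\perp\mathbf 1$,
$$g^\top L^+g=g_F^\top L_{FF}^{-1}g_F+(H^\top g)^\top C^+(H^\top g).\tag{13}$$
In each case below, let $\widetilde C$ be the output of Theorem 3.3, and let $A_C$ be the output of Theorem 4.3 on $\widetilde C$. Both are run with accuracy $\epsilon/10$, so $A_C\approx_{\epsilon/2}C^+$.

*Nonsingular $Q$.* Use the double cover of Gremban (1996), with vertices $i^+$ and $i^-$ for each index $i$.

- A negative entry $Q_{ij}$ gives edges $i^+j^+$ and $i^-j^-$ of weight $|Q_{ij}|$.
- A positive off-diagonal entry gives edges $i^+j^-$ and $i^-j^+$ of weight $Q_{ij}$.
- If $x_i>0$, there is an edge $i^+i^-$ of weight $x_i/2$.

Let $L$ be its Laplacian and let $Jh=(h,-h)/\sqrt2$. Then $LJ=JQ$. On vectors $(h,h)$, the matrix $L$ acts as the Laplacian of the connected graph with weights $|Q_{ij}|$. So the kernel of $L$ consists of the constants, the cover is connected, and $Q^{-1}=J^\top L^+J$.

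Take both copies of $S$ as terminals, and define $J_S$ on $\mathbb R^S$ in the same way as $J$. By (13), $Q^{-1}|_S=J_S^\top C^+J_S$. The matrix $C$ commutes with the exchange of the two copies, so it preserves the image of $J_S$. Hence $\widehat Q=J_S^\top CJ_S$. Return
$$\widetilde Q=J_S^\top\widetilde CJ_S,\qquad A=J_S^\top A_CJ_S.$$
Each edge of $\widetilde C$ contributes to $\widetilde Q$ an SDD matrix with at most four non-zero entries.

*Singular $Q$.* After changing signs we may assume $Q=L$. If $F=\emptyset$, return $\widetilde C$ and $A_C$. Otherwise put
$$y=\tfrac1nL_{FF}^{-1}\mathbf 1,\qquad\beta=\tfrac1n\mathbf 1^\top y>0,\qquad\pi=\tfrac1nH^\top\mathbf 1=\tfrac1n\mathbf 1-L_{SF}y,\qquad P=I-\pi\mathbf 1^\top.$$
Note that $\mathbf 1^\top\pi=1$. For $f$ supported on $S$, apply (13) to $g=f-(\mathbf 1^\top f)\mathbf 1/n$. This gives the first identity below, and multiplying out verifies the second:
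$$L^+|_S=\beta\mathbf 1\mathbf 1^\top+P^\top C^+P,\qquad\widehat Q=C+\pi\pi^\top/\beta.$$
All summands are positive semi-definite. Substituting $A_C$ for $C^+$ and $\widetilde C$ for $C$ therefore gives relative error at most $\epsilon/2$. The first expression takes time $O(k^2)$ to form.

The vector $y$ is computed only approximately. Scale the largest edge weight to $1$. The non-zero eigenvalues of $L$, $L_{FF}$ and $C$, and the number $\beta$, then lie between $(nW)^{-O(1)}$ and $(nW)^{O(1)}$. The same holds for all eigenvalues of $L^+|_S$, because the vector $g$ above has $\|g\|^2\ge\|f\|^2/n$. So one solve with $\zeta=\epsilon(nW)^{-O(1)}$ makes the additional relative error in both expressions at most $\epsilon/2$. This accounts for the term $\widetilde O(s\log W)$.

*Very small $\epsilon$.* If $\epsilon^{-2}>s$, we prove (b) by a direct computation. In both cases $Q^+$ equals $J^\top L^+J$ or $DL^+D$. Replace $L^+$ by the operator of Lemma 2.2 with $\zeta=\epsilon$, apply the result to the $k$ coordinate vectors of $S$, and keep the rows in $S$. This gives $A\approx_\epsilon Q^+|_S$ in time $\widetilde O(ks)$. ∎
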